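# Contrastive Divergence Can Extract Overcomplete Sparse Features That Maximum Likelihood Loses in RBMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) learning is usually regarded as a cheap approximation of maximum likelihood (ML) learning for the restricted Boltzmann machine (RBM). We prove that it can extract features which every well-fitting RBM loses. The input is a noisy sum of a few out of $L$ incoherent components in $N\ll L$ dimensions, switched on by independent binary sources. First, we bound the information about the sources in the sampled hidden state of a Gaussian-visible RBM in terms of its likelihood. The bound holds for any number and type of scalar hidden units. Second, we show that online CD$_n$ learning in a Gaussian-Bernoulli RBM extracts all $L$ components in polynomial time when the activity, coherence and noise are small enough. Here the biases are fixed, hidden units are added one at a time from reconstruction errors, and rarely active units are removed. For $L=N^2$ random components, a suitable noise level and a model variance slightly above it, both results apply. The hidden state learned by CD$_1$ then equals the source vector with probability tending to one. In contrast, every RBM with that variance whose likelihood is at least that of the untrained model retains $o(1)$ nats about the sources.

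## 1 Introduction

ML learning in an RBM requires samples from the model distribution. CD$_n$ learning replaces them by the outcome of $n$ Gibbs steps started at the data [1]. The resulting bias is often small [2], and theory has largely sought conditions under which it is harmless. For instance, CD is consistent and nearly efficient in well-specified exponential families under mixing assumptions [3, 4].

RBMs are mainly used as feature extractors, and Karakida, Okada and Amari therefore compared the features that the two rules extract [5]. They found the same principal components in the Gaussian-Gaussian RBM. In the Gaussian-Bernoulli RBM they found a common stable solution given by independent components, for non-negative sources mixed by a square orthogonal matrix.

Practical experience suggests that this agreement has limits. Hinton advises that a closer approximation of ML need not give better features than CD$_1$, because it may retain less information about the data [6]. Kiwaki et al. observed that Gaussian-Bernoulli RBMs first acquire overcomplete filters and then attenuate them as the fit improves [7]. Are there natural features that CD learning extracts and ML learning cannot?

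We show that there are. We keep the independent non-negative sources of [5], but take them binary, sparse and more numerous than the visible units. Section 3 proves an inequality between likelihood and feature quality that holds at every parameter value. The failure of ML that it implies is thus unrelated to local optima, finite samples or a shortage of hidden units. Section 4 shows that CD$_n$ learning is attracted to incoherent components, and that it finds all of them when the hidden layer is grown unit by unit. Section 5 applies both results to the same random input. To our knowledge, this is the first proof that CD learning recovers latent features which no RBM of good likelihood and the same variance retains.

## 2 Model

### 2.1 Input distribution

Let $a_1,\dots,a_L\in\mathbb R^N$ be unit vectors, called components, with coherence $\mu=\max_{i\ne j}|a_i\cdot a_j|$. The input distribution $p_0$ is that of

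$$v=\sum_{j=1}^L s_ja_j+\sigma_0\xi,\qquad \xi\sim\mathcal N(0,I_N). \tag{1}$$

The sources $s_j\in\{0,1\}$ are independent of each other and of $\xi$, and have mean $p=k/L$, where $1\le k\le L/2$. We write $S=\{j:s_j=1\}$ and $\bar v=\mathbb Ev$. The centered signal $x=\sum_j(s_j-p)a_j$ satisfies $\mathbb E\|x\|^2=k(1-p)$.

### 2.2 RBM with Gaussian visible units

Let $W$ be an $M\times N$ matrix with rows $w_i$. The model distribution is

$$q(dh,dv)\propto\exp\Big(-\frac{\|v-b\|^2}{2\sigma^2}+\frac{h^TWv}{\sigma^2}\Big)\,dv\prod_{i=1}^M\nu_i(dh_i). \tag{2}$$

Each $\nu_i$ is a measure on $\mathbb R$ whose log-Laplace transform $\Gamma_i$ is finite everywhere, and $q$ is assumed normalizable. This covers binary, Gaussian and rectified Gaussian hidden units with arbitrary biases. We have $q(v|h)=\mathcal N(b+W^Th,\sigma^2I_N)$. The Gaussian-Bernoulli RBM has $h_i\in\{0,1\}$ and

$$q(h_i=1|v)=\mathrm{sigmoid}\big((w_i\cdot v+c_i)/\sigma^2\big).$$

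**ML learning rule.** This rule ascends the log-likelihood $\mathbb E\log q(v)$:

$$dW/dt=\langle hv^T\rangle_0-\langle hv^T\rangle_q. \tag{3}$$

**CD$_n$ learning rule.** Draw $v_0\sim p_0$ and run the Gibbs chain $v_0\to h_0\to\cdots\to v_n\to h_n$. With $\langle hv^T\rangle_n=\mathbb E\,h_nv_n^T$, the rule is

$$dW/dt=\langle hv^T\rangle_0-\langle hv^T\rangle_n. \tag{4}$$

Its online form draws a fresh pair $(v_0,h_0)$, runs $B$ independent chains from $h_0$, and sets

$$W\leftarrow W+\eta\Big(h_0v_0^T-\frac1B\sum_{l=1}^Bh_n^{(l)}v_n^{(l)T}\Big). \tag{5}$$

The usual algorithm has $B=1$.

### 2.3 Quality of the features

Draw $v$ from (1) and $h$ from $q(h|v)$, and put $\bar h(v)=\mathbb E[h|v]$. We evaluate the features by the mutual information $I(s;h)$ and by the relative denoising error

$$D=\frac{\mathbb E\,\|b+W^T\bar h(v)-\sum_js_ja_j\|^2}{\mathbb E\|x\|^2}.$$

Perfect features have $D=0$ and $I(s;h)=H(s)\ge k\log(L/k)$. The featureless model $W=0$, $b=\bar v$ has $D=1$ and $I(s;h)=0$. We measure the likelihood by its deficit relative to that model,

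$$\Delta=\mathbb E\log\mathcal N(v;\bar v,\sigma^2I_N)-\mathbb E\log q(v).$$

A maximizer of the likelihood over $W$ and $b$ has $\Delta\le0$, and $\Delta$ never increases along (3).

## 3 Loss of Overcomplete Components in ML Learning

### 3.1 ML solutions

Let $r$ be an integer with $3\le r\le L$ such that

$$\sum_{j\in F}(u\cdot a_j)^2\le2\quad\text{for all unit vectors }u\text{ and all }|F|\le r. \tag{6}$$

By Gershgorin's theorem, (6) holds whenever $r\le1/\mu$. Put $\omega=8\pi(4k+\log L)/r$ and $t_+=\max(t,0)$.

**Theorem 1.1.** *Assume (1) and (6). Every RBM (2), with any number and type of hidden units, satisfies*

$$I(s;h)\le\frac{\Lambda}{\sigma^2},\qquad D\ge1-\frac{2\Lambda}{k(1-p)},$$

*where*

$$\Lambda=\sigma^2\Delta+30\,k\,\frac NL\log r+\frac{N(\sigma_0^2+\omega-\sigma^2)_+^2}{4\sigma^2}. \tag{7}$$

*Proof.* Let $C=\mathbb E[x\cdot W^T\bar h(v)]$.

*1) Reduction to $C\le\Lambda$.* Expanding the square gives $D\ge1-2C/\mathbb E\|x\|^2$. Next, form $v'$ and $x'$ from an independent copy of $s$ and the same $\xi$. Independence of $s$ and $\xi$ and convexity of the KL divergence give

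$$I(s;h)\le I(s;h|\xi)\le\mathbb E\,\mathrm{KL}\big(q(\cdot|v)\,\|\,q(\cdot|v')\big).$$

The pair $(v,v')$ is exchangeable, and $q(h|v)$ is an exponential family with parameter $Wv/\sigma^2$. Hence the last expression equals

$$\frac{1}{2\sigma^2}\mathbb E\big[(x-x')\cdot W^T(\bar h(v)-\bar h(v'))\big]=\frac C{\sigma^2}.$$

*2) Convexity.* Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_N)$, and put $G(y)=\log q(\bar v+y)-\log\varphi(y)$. The quadratic terms cancel, so

$$G(y)=(\text{affine function of }y)+\sum_i\Gamma_i\big(w_i\cdot(\bar v+y)/\sigma^2\big). \tag{8}$$

Each summand is a convex function of a single projection of $y$. Since $\int e^G\varphi=1$, convexity also shows that $G$ and its summands grow at most quadratically, so the expectations below exist. We have

$$\sigma^2\nabla G(y)=b-\bar v+W^T\bar h(\bar v+y),\qquad \mathbb EG(x+\sigma_0\xi)=-\Delta.$$

Applying $x\cdot\nabla G(y)\le G(y+x)-G(y)$ at $y=x+\sigma_0\xi$ gives

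$$C/\sigma^2\le\Delta+\mathbb EG(2x+\sigma_0\xi). \tag{9}$$

*3) Domination of all projections.* Fix a unit vector $u$ and a convex function $\psi$, and put $\alpha_j=u\cdot a_j$. By Jensen's inequality, $\mathbb E\psi(u\cdot(2x+\sigma_0\xi))$ does not decrease when $s_j-p$ is replaced by $s_j-s_j'$, where $s'$ is an independent copy of $s$. The variable $s_j-s_j'$ is distributed as $\delta_j=|s_j-s_j'|$ times an independent sign. A sign is the conditional mean of $\sqrt{\pi/2}$ times a standard Gaussian variable, given the sign of that variable. A second use of Jensen's inequality therefore gives

$$\mathbb E\psi\big(u\cdot(2x+\sigma_0\xi)\big)\le\mathbb E\psi\Big(\sqrt{\sigma_0^2+2\pi V_u}\;\zeta\Big),\qquad V_u=\sum_j\delta_j\alpha_j^2,$$

with an independent $\zeta\sim\mathcal N(0,1)$.

Let $Q\ge0$ be a random variable, independent of $\xi$, with

$$P(Q>t)=\sup_uP(2\pi V_u>t).$$

This is a valid tail function: it is non-increasing and right-continuous, and it vanishes for large $t$. Put $Y=\max(\sigma^2,\sigma_0^2+Q)^{1/2}\,\xi$. The function $t\mapsto\mathbb E\psi(\sqrt t\,\zeta)$ is non-decreasing, so

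$$\mathbb E\psi\big(u\cdot(2x+\sigma_0\xi)\big)\le\mathbb E\psi(u\cdot Y)$$

for every $u$ and $\psi$. Both vectors are centered, and (8) yields

$$\mathbb EG(2x+\sigma_0\xi)\le\mathbb EG(Y). \tag{10}$$

*4) The tail of $Q$.* Let $V'$ be the part of $V_u$ coming from the $r$ largest $\alpha_j^2$. By (6), $V'\le2$ and $\mathbb EV'\le4p$, and every other $\alpha_j^2$ is at most $2/r$. With $|\delta|=\sum_j\delta_j$, we get $V_u\le V'+2|\delta|/r$. Markov's inequality gives

$$P(Q>t)\le\frac{16\pi p}{t}\,\mathbf 1\{t<8\pi\}+P\Big(|\delta|>\frac{rt}{8\pi}\Big).$$

Since $\mathbb Ee^{|\delta|}\le e^{4k}$, we have $\mathbb E(|\delta|-4k-\log L)_+\le1/L\le p$. Integration over $t>\omega$ gives

$$\mathbb E(Q-\omega)_+\le16\pi p\log r+8\pi p/r\le60\,p\log r. \tag{11}$$

*5) Normalization.* Because $e^G\varphi$ is a probability density, $\int G\,d\rho\le\mathrm{KL}(\rho\|\varphi)$ for every Gaussian distribution $\rho$. Put $\kappa(t)=t-\log(1+t)$. Conditioning on $Q$, we obtain

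$$\mathbb EG(Y)\le\frac N2\,\mathbb E\,\kappa\Big(\frac{(\sigma_0^2+Q-\sigma^2)_+}{\sigma^2}\Big)\le\frac{N(\sigma_0^2+\omega-\sigma^2)_+^2}{4\sigma^4}+\frac{N\,\mathbb E(Q-\omega)_+}{2\sigma^2}.$$

Here we used that on $[0,\infty)$ the function $\kappa$ is increasing, 1-Lipschitz and at most $t^2/2$. Together with (9)–(11), this proves $C\le\Lambda$. □

The last term of (7) vanishes once $\sigma^2\ge\sigma_0^2+\omega$. It plays the role of the eigenvalue threshold $\lambda_i>\sigma^2$ for principal components in [5]. What then remains for an ML solution is of relative order $(N/L)\log r$, however many hidden units are used.

Overcompleteness is the cause of this loss. If the $a_j$ are orthonormal and $\sigma=\sigma_0$, then (1) is exactly the RBM with $w_j=a_j$, $b=0$ and $c_j=\sigma^2\log\frac p{1-p}-\frac12$. In that case the components form an ML solution.

### 3.2 Smaller model variance

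Theorem 1.1 is weak when $\sigma$ is much smaller than $\sigma_0$. The next result shows that a well-fitting RBM cannot then hold the components at their true scale.

**Theorem 1.2.** *Assume (1), $\sigma_0>0$, $\sigma\le1$, and $\mathbb E(u\cdot v)^2\le1$ for all unit $u$. If a Gaussian-Bernoulli RBM has $m$ hidden units with $1/2\le\|w_i\|\le3/2$ and $|c_i|\le1$, and arbitrary further units, then*

$$\mathrm{KL}(p_0\|q)\ge\frac1{\sigma^2}\Big(\frac{m^2}{72N}-4m\Big). \tag{12}$$

*If also $\sigma\le\sigma_0$ and its likelihood is at least that of $\mathcal N(\bar v,\sigma_0^2I_N)$, then $m\le288N+k$.*

*Proof.* Let $z\sim\mathcal N(0,t^2I_N)$ be independent of $v$. Every translate of $q$ is a density, so $\mathbb E\log q(v+z)\le\mathbb E\log p_0(v)$. Hence

$$\mathrm{KL}(p_0\|q)\ge\mathbb E[\log q(v+z)-\log q(v)].$$

The quadratic term of $\log q$ contributes $-Nt^2/2\sigma^2$ to the right side. Every hidden unit contributes a non-negative amount, by convexity. For one of the $m$ units, put $y=w_i\cdot v+c_i$. Since $y_+\le\sigma^2\log(1+e^{y/\sigma^2})\le y_++\log2$, its contribution is at least

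$$\sigma^{-2}\big(\mathbb E(w_i\cdot z)_+-\mathbb E|y|-\log 2\big)\ge\sigma^{-2}(t/6-4).$$

Taking $t=m/6N$ gives (12). By convexity, $\mathrm{KL}(p_0\|\mathcal N(\bar v,\sigma_0^2I_N))\le k/2\sigma_0^2$. The additional assumptions thus imply $m^2/72N-4m\le k/2$, and the bound on $m$ follows. □

## 4 Overcomplete Component Extraction by CD$_n$ Learning

In this section the RBM is Gaussian-Bernoulli with fixed biases $b=0$ and $c_i=-\theta$, where $\theta=3/4$. We sample a hidden unit as

$$h_i=\mathbf 1\{w_i\cdot v-\theta>\sigma^2\ell\}$$

with a fresh standard logistic variable $\ell$. The integer $K$ is a scale parameter, and $K_0$ is a sufficiently large absolute constant. We have not optimized the exponents.

### 4.1 Stability of CD$_n$ solutions

**Theorem 2.1.** *Assume (1), $M=L$, $K\ge\max(K_0,k^2,\log^2(nLN))$, $\mu\le K^{-2}$ and $\sigma_0\le\sigma\le1/K$. If $\max_j\|w_j-a_j\|\le K^{-2}$ initially, the solution of (4) satisfies, for all $t\ge0$,*

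$$\max_j\|w_j(t)-a_j\|\le2K^{-2}e^{-p(1-p)t}+e^{-K/3},\qquad P(h\ne s)\le e^{-K/2}.$$

*Proof.* Put $e_j=w_j-a_j$, and consider the region $\max_j\|e_j\|\le3K^{-2}$. There, $w_i\cdot a_j$ and $w_i\cdot w_j$ are within $8K^{-2}$ of $\mathbf 1\{i=j\}$.

Outside an event of probability $e^{-K+O(\sqrt K)}$, we have $|S|\le K$, all logistic variables satisfy $|\ell|\le K$, and each Gaussian noise vector changes each $w_i\cdot v$ by at most $2/\sqrt K$. By induction along the chain, $h_0=\cdots=h_n=s$. The $j$-th row of $h_0v_0^T-h_nv_n^T$ is then $-s_j\sum_is_ie_i$ plus $s_j$ times a centered Gaussian vector independent of $s$.

Both this expression and the actual row have second moment $O(L^2+N)$. The Cauchy-Schwarz inequality therefore gives

$$\frac{de_j}{dt}=-p(1-p)e_j-p^2\sum_ie_i+\beta_j,\qquad\|\beta_j\|\le e^{-K/2+O(\sqrt K)}.$$

The linear part has propagator $e^{-p(1-p)t}\big(I_L-(1-e^{-p^2Lt})\mathbf 1\mathbf 1^T/L\big)$, whose absolute row sums are at most $2e^{-p(1-p)t}$. Variation of constants gives the stated bound while the solution is in the region. That bound prevents it from leaving. □

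### 4.2 Extraction from an empty hidden layer

We now remove the need for a good initial value. Put $\eta=K^{-20}$ and $T=K^{21}L$. Start with no hidden units, and repeat the following round $KL$ times.

1. Draw $v\sim p_0$ and $h\sim q(h|v)$. Add a hidden unit whose weight is the reconstruction error $v-W^Th$.
2. Perform $T$ updates (5) of all units.
3. Remove the new unit if it was active in $h_0$ in fewer than $K^{21}/2$ of these updates.
4. Perform $T$ further updates (5) of all units.

Seeding units from poorly reconstructed examples is a standard device in dictionary learning [8, 9].

**Theorem 2.2.** *Assume (1), and that*

*1) $K\ge\max\big(K_0,\ k^2,\ \log^2(nBLN),\ \sigma_0^2N,\ \sigma^2N/B\big)$;*

*2) $\mu,\ 1/L,\ 1/N\le K^{-70}$ and $\sigma\le K^{-11}$.*

*The procedure uses at most $3K^{22}L^2$ examples. With probability at least $1-e^{-K/5}$, it ends with exactly $L$ hidden units, which can be labeled so that*

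$$\max_j\|w_j-a_j\|\le K^{-8}.$$

*The resulting RBM satisfies $P(h\ne s)\le e^{-K/2}$ on a fresh input.*

*Proof.* Call a network *good* if its units are labeled by a set $J$ of sources and the errors $e_j=w_j-a_j$ satisfy $\|e_j\|\le K^{-8}$. The empty network is good. We analyze one round started from a good network. Let $w$ be the weight of the new unit, and let $S_0$ be the set of sources outside $J$ that are active in the example of step 1.

*1) Regularity of the samples.* For an example, let $g=\sigma_0\xi$ be its noise, and let $g_0$ denote this noise in step 1. For an update, let $g'$ be the Gaussian noise in $v_n$, averaged over the $B$ chains. These vectors are independent and have variance at most $K/N$ per coordinate. Consider the following conditions on the round.

- **(R1)** Always $|S|\le K$ and $\|g\|,\|g'\|\le2\sqrt K$.
- **(R2)** Any two distinct members of the family of components and vectors $g,g'$ have inner product at most $K^{-33}$ in absolute value.
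- **(R3)** Any two sources are active together in at most $K$ examples.
- **(R4)** All logistic variables satisfy $|\ell|\le K$, so that $\sigma^2|\ell|\le\eta/K$. Every Gibbs noise vector has inner product at most $\sigma\sqrt{2K}\|w_i\|$ in absolute value with every current weight $w_i$.

These comprise $e^{O(\sqrt K)}$ events. Each fails with probability $O(e^{-K})$, by Gaussian, logistic or binomial tail bounds. For (R3), note that $(2T+1)p^2\le1$.

Under these conditions $\|v\|\le K$, and

$$|w_i\cdot v-s_i|\le2K^{-2}\quad\text{whenever }\|e_i\|\le K^{-3}. \tag{13}$$

Such a unit has $h_i=s_i$ in the positive phase. In particular, the new unit starts at

$$w=\sum_{j\in S_0}a_j+g_0-\sum_{i\in S\cap J}e_i.$$

*2) An auxiliary process.* From the state after step 1, with $|S_0|\le K$, define a process driven by the same random variables. For each update, let $\chi$ be the indicator that it obeys (R1), and put

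$$z=\sum_{l\in S\setminus J}a_l-\sum_{i\in S\cap J}e_i+g-g',$$

$$f=\mathbf 1\{S\cap S_0\ne\emptyset,\ \|w\|\le K,\ w\cdot v-\theta>\sigma^2\ell\},$$

where $\ell$ is the logistic variable of the new unit in the positive phase. The process is

$$e_j\leftarrow e_j+\eta\chi s_j(z-fw)\quad(j\in J),\qquad w\leftarrow w+\eta\chi f(z-w). \tag{14}$$

For step 4 we use (14) with $f=0$. Part 5 shows that (14) coincides with the actual updates.

*3) The learned units stay accurate.* Suppose that initially $\max_j\|e_j\|\le\varepsilon$, where $K^{-8}\le\varepsilon\le K^{-4}$. We claim that under (14), except with probability $e^{-K+O(\sqrt K)}$,

$$\max_j\|e_j(t)\|\le K\varepsilon\quad(t\le T),\qquad\max_j\|e_j(T)\|\le K^{-8}. \tag{15}$$

Let $\tau$ be the first time at which some $\|e_j\|$ exceeds $K\varepsilon$. Before $\tau$, we have $\chi\|z\|\le K$. With $\bar e=p\sum_{i\in J}e_i$, we can write

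$$\chi s_j(z-fw)=-p(1-p)e_j-p\bar e+p\beta_j+\zeta_j,$$

where $\beta_j$ is determined by the past and $\zeta_j$ is a martingale difference. The vector $\beta_j$ has three parts:

- the mean $p\sum_{l\notin J}a_l$, of squared norm at most $kp+\mu k^2$;
- the contribution of $fw$, of norm at most $K^2p$, because $f=1$ requires an active source in $S_0$;
- the effect of $\chi$ on $z$, of norm at most $e^{-K/3}$ by the Cauchy-Schwarz inequality.

Thus $\|\beta_j\|\le K^{-30}$. Put $\gamma=\eta p(1-p)$, $\gamma'=\gamma+\eta p^2|J|$ and $\bar\zeta=p\sum_j\zeta_j$. Then

$$e_j\leftarrow(1-\gamma)e_j+\eta p(\beta_j-\bar e)+\eta\zeta_j,\qquad\bar e\leftarrow(1-\gamma')\bar e+\eta p^2\sum_j\beta_j+\eta\bar\zeta.$$

Set the martingale differences to zero from time $\tau$ on. Each of $\zeta_j$ and $\bar\zeta$ has norm at most $4K$ and conditional second moment at most $4K^2p$.

We use the Bernstein form of Pinelis' inequality [10, Theorem 3.4]. If a martingale in a Hilbert space starts at zero, has increments bounded by $a$, and has total conditional variance at most $V$, then its norm exceeds $y$ with probability at most $2\exp(-y^2/(2V+2ay/3))$. For each fixed $t$, the discounted noise sums in the two recursions have $a=4\eta K$ and $V\le4\eta^2K^2p/\gamma\le8\eta K^2$. Each of them is therefore at most $5K^{-8.5}$, except with probability $2e^{-K}$.

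Take a union bound over $j$ and $t$. Solving first for $\bar e$ and then for $e_j$, we find for $t\le\min(\tau,T)$ that

$$\|\bar e(t)\|\le(1-\gamma)^tk\varepsilon+6K^{-8.5},$$

$$\|e_j(t)\|\le(1+2k\gamma t)(1-\gamma)^{t-1}\varepsilon+20K^{-8.5}.$$

The last bound is below $K\varepsilon$, so $\tau>T$. Since $\gamma T\ge K/2$, it is below $K^{-8}$ at $t=T$. This proves (15).

We call the round *regular* if (R1)–(R4) hold, and (15) holds in step 2 with $\varepsilon=K^{-8}$ and in step 4 with $\varepsilon=K^{-4}$. Part 6 verifies the initial condition for step 4. Parts 4–6 are deterministic statements about a regular round.

*4) The form of the new unit.* In step 2, $w$ is a convex combination of its initial value and of vectors $z$, so $\|w\|\le K$. Call an update with $f=1$ a *firing*. It is *simple*, and *picks* $j$, if $S\cap S_0=\{j\}$.

Define $y\in[0,1]^{S_0}$ to equal $(1,\dots,1)$ initially and to change only at simple firings, by

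$$y\leftarrow(1-\eta)y+\eta\mathbf 1_j,$$

where $\mathbf 1_j$ is the coordinate vector of the picked source. Put $\lambda=(1-\eta)^m$ after $m$ simple firings. We claim that

$$w=\sum_{j\in S_0}y_ja_j+\lambda g_0+d,\qquad\|d\|\le2K^{-6}. \tag{16}$$

By (R3), at most $K^3$ firings are not simple. Each moves $w$ by at most $2\eta K$, and simple firings are contractions. Omitting the former while keeping the same vectors $z$ therefore changes $w$ by at most $2K^{-16}$.

What remains is a convex combination of the initial value, with weight $\lambda$, and of vectors $z$, with weights at most $\eta$. The errors $e_i$ contribute at most $K\cdot K^{-7}$ to it. The other terms not displayed in (16) form a combination of vectors $g$, $g'$ and $a_l$ with $l\notin J\cup S_0$. Its coefficients are at most $\eta K^2$ in absolute value, by (R3), and their absolute sum is at most $K+2$. By (R1) and (R2), its squared norm is at most

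$$4K\cdot\eta K^2(K+2)+K^{-33}(K+2)^2\le K^{-15}.$$

This proves (16). For the current example $v$ and for $i\in J$, it follows that

$$\Big|w\cdot v-\sum_{j\in S\cap S_0}y_j\Big|\le K^{-4},\qquad|w\cdot w_i|\le4K^{-6},\qquad\|w\|^2\ge\|y\|^2-K^{-4}. \tag{17}$$

The first inequality shows that $f=\mathbf 1\{w\cdot v-\theta>\sigma^2\ell\}$. It also shows that **a source $j$ can be picked only if $y_j\ge0.7$.**

We deduce that $\|y\|^2\ge0.84$ whenever $S_0\ne\emptyset$. If at most one source has ever been picked, some coordinate of $y$ equals one. Otherwise let $j$ be the latest pick, and let $l$ be the latest pick different from $j$. Just after that pick of $l$, both $y_l$ and $y_j$ were at least $0.7$, since $j$ was picked next. Hence, for some $\rho\in[0,1]$, the present values satisfy $y_j\ge1-0.3\rho$ and $y_l\ge0.7\rho$. Therefore

$$\|y\|^2\ge(1-0.3\rho)^2+(0.7\rho)^2\ge49/58>0.84. \tag{18}$$

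*5) The auxiliary process is CD$_n$ learning.* Suppose that the two agree before an update. By (13) and part 4, the hidden state $h_0$ is $((s_i)_{i\in J},f)$. Its mean reconstruction is $\hat v=\sum_{i\in S\cap J}w_i+fw$.

By (15) and (17), $|w_i\cdot\hat v-s_i|\le4K^{-2}$ for $i\in J$. By (17) and (18), $w\cdot\hat v\le4K^{-5}$ if $f=0$, and $w\cdot\hat v\ge0.83$ if $f=1$. The perturbations allowed by (R4) total at most $K^{-9}$, so they cannot cross the threshold $3/4$.

Every chain therefore reproduces $h_0$ at every Gibbs step. The average of $v_n$ is $\hat v+g'$, and $v-\hat v-g'=z-fw$. Thus (5) equals (14). The same argument, without $w$, applies in step 4.

*6) A retained unit has found a new component.* A retained unit has had at least $K^{21}/3$ simple firings. We have

$$\sum_jy_j=1+\lambda(|S_0|-1),$$

which is below $1.4$ after the first half of them. At that time at most one coordinate is at least $0.7$, and the others can never be picked again. All later simple firings therefore pick a single source $j^*\notin J$.

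At the end of step 2, both $\lambda$ and $\|y-\mathbf 1_{j^*}\|_1$ are at most $2Ke^{-K/6}$. By (16), $\|w-a_{j^*}\|\le K^{-4}$. We add $j^*$ to $J$ if the unit is retained. Whether or not it is, step 4 starts with errors at most $K^{-4}$ and, by (15), ends with a good network. By parts 1 and 3, the round is regular with probability at least $1-e^{-K/2}$.

*7) The unit is likely to be retained.* Condition on step 1, with $1\le|S_0|\le K$, and consider (14) in step 2. Put $\tilde v=\sum_{l\in S\setminus S_0}a_l+g$. Call an update *disturbed* if $|S\cap S_0|\ge2$, or if

$$|S\cap S_0|=1,\qquad\|w\|\le K,\qquad|w\cdot\tilde v|>\eta/20.$$

Given the past, $\tilde v$ is independent of $S\cap S_0$. Since $\sum_l(w\cdot a_l)^2\le(1+\mu L)\|w\|^2$, for $\|w\|\le K$ we have

$$\mathbb E(w\cdot\tilde v)^2\le K^2\big[(1+k)(p+\mu k)+K/N\big]\le5K^{-67}.$$

By Markov's inequality, some update is disturbed with probability at most

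$$T\big(K^2p^2+Kp\cdot400\eta^{-2}\cdot5K^{-67}\big)=O(K^{-4}).$$

Call a source maximizing $w\cdot a_j$ over $S_0$ the *leader*, breaking ties by index. It is determined by the past, so the number of updates in which it is active is binomial with mean $Tp\ge K^{21}$. This number is at least $K^{21}/2$, except with probability $O(K^{-21})$.

In a regular round with no disturbed update, the leader always satisfies $w\cdot a_j\ge\theta+\eta/10$. This holds initially. If a firing picks $j$, then $w\cdot a_j\ge\theta-\eta/15$ before it, and $z\cdot a_j\ge0.99$. After it,

$$w\cdot a_j\ge(1-\eta)(\theta-\eta/15)+0.99\eta\ge\theta+\eta/10.$$

Consequently $w\cdot v\ge\theta+\eta/20$ whenever the leader is active. The unit fires at all these updates and is retained.

*8) All components are found.* If $U\ge1$ sources lie outside $J$, then $P(S_0\ne\emptyset)=1-(1-p)^U\ge U/2L$. By part 7, the round is regular and adds a component with probability at least $U/4L$.

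Multiply $U$ by the indicator that all rounds so far were regular. The expectation of this product shrinks by a factor of at most $1-1/4L$ per round. The total failure probability after $KL$ rounds is thus at most

$$Le^{-K/4}+KLe^{-K/2}\le e^{-K/5}.$$

Finally, part 1 applied to one fresh example gives $P(h\ne s)\le e^{-K/2}$. □

The short Gibbs chain never leaves the sparse state assigned to the input. CD learning therefore acts on the reconstruction error alone. ML learning must also control the mass of the model far from the data, and this is the constraint used in part 5 of the proof of Theorem 1.1.

## 5 Comparison of ML and CD$_n$ Solutions

### 5.1 Random components

**Theorem 3.** *Fix $A\ge2$ and let $N\to\infty$. Assume (1), and that*

*1) the components are independent and uniform on the unit sphere;*

*2) $N\log^2N\le L\le N^A$, $1\le k\le\log N$ and $1\le n\le N^A$;*

*3) $\sigma_0^2=N^{-1+1/150}$ and $\sigma_0^2\le\sigma^2\le2\sigma_0^2$.*

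*Then the following statements hold with probability tending to one.*

*(a) The CD$_n$ procedure of section 4.2, with $B=1$ and $K=\lceil2N^{1/150}\rceil$, extracts all $L$ components in polynomial time, up to errors $o(1)$. It attains*

$$D=o(1),\qquad I(s;h)=H(s)-o(1).$$

*(b) Consider any RBM (2) with variance $\sigma^2$ whose log-likelihood is at least that of the untrained model $W=0$, $b=0$, up to $o(1)$. It has $D\ge1-o(1)$. If also $L\ge N^2$ and $\sigma^2\ge(1+1/\log N)\sigma_0^2$, it has $I(s;h)=o(1)$.*

*Proof.* With probability tending to one, $\mu=O(\sqrt{\log N/N})$, by concentration on the sphere. Likewise, (6) holds with $r=\lfloor cN/\log N\rfloor$ for some $c=c(A)>0$, by the restricted isometry property of random unit vectors [11, Theorem 5.65]. Hence $\omega=O(\log^2N/N)$. The mean of $\|\bar v\|^2$ over the components is $kp$, so we may also assume $\|\bar v\|^2\le Np$.

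(a) Since $70/150<1/2$, the assumptions of Theorem 2.2 hold for large $N$. Fano's inequality gives $H(s|h)=o(1)$. The error $\|W^Th-\sum_js_ja_j\|$ is at most $K^{-7}$ when $h=s$ and $|S|\le K$, and it is always at most $3L$. Jensen's inequality then gives $D=o(1)$.

(b) We have $\Delta\le\|\bar v\|^2/2\sigma^2+o(1)$. By (7),

$$\Lambda/k\le o(1)+O\Big(\frac{N\log N}{L}+N^{-1/150}\log^4N\Big)=o(1).$$

Under the additional assumptions $\sigma^2\ge\sigma_0^2+\omega$, so the last term of (7) vanishes. Then $\Lambda/\sigma^2\le o(1)+O(N^{-1/150}\log^2N)$. □

Part (b) covers every ML optimum, and every point of an ML trajectory started from $b=0$ and sufficiently small weights. By the data processing inequality, its information bound also holds for any network stacked on the sampled hidden state. Conversely, (12) shows that the RBM of part (a) has KL divergence at least of order $L^2/(N\sigma^2)$ from the input. It is an almost perfect feature extractor and a very poor density model.

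At a higher noise level, the information is lost even when the variance is exactly right. Keep assumptions 1) and 2), and take $L\ge N^{3/2}$ and $\sigma=\sigma_0=N^{-1/5}$. Then (7) again gives $I(s;h)=o(1)$ under the likelihood condition of (b). Theorem 2.1 applies with $K=\lceil\log^3N\rceil$, so CD$_n$ learning is attracted to the components. In this regime our result for CD is only local.

### 5.2 Related work

**RBMs.** The closest theoretical work is [5], where the mixing is square and orthogonal and the two rules agree. Xu et al. analyze likelihood-based learning in high dimension with a bounded number of hidden units [12]. The conflict between fit and overcompleteness was identified experimentally in [7], and Theorem 1.1 turns it into a bound valid at every width. Limitations of Gaussian-Bernoulli RBMs as density models are discussed in [13, 14]. A connection between CD and reconstruction error was shown in [15].

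**Likelihood and representations.** With a flexible decoder, a latent variable model can have high likelihood and ignore its latent variables [16]. In our setting, good likelihood forces the loss of information. The comparison of distributions through convex functions of their projections, used in (10), is the lift zonoid order of Koshevoy and Mosler [17].

**Dictionary learning.** Incoherent overcomplete dictionaries can be learned in polynomial time by clustering [18] and by neural update rules with a spectral initialization [19]. Both allow much larger $k$ than Theorem 2.2. Sparse autoencoders with adapted biases also have recovery guarantees [20]. We claim no improvement in dictionary learning as such. The content of Theorem 2.2 is that the CD update achieves this recovery, although the objective it approximates excludes it.

## 6 Conclusion and Future Work

For sparse binary sources with random overcomplete components, at the noise levels of Theorem 3, ML and CD learning lead to opposite results. Every RBM that fits as well as the untrained model fails to reconstruct the signal. With at least $N^2$ components and a slightly enlarged variance, its hidden state is asymptotically independent of the sources. CD$_1$ learning with a growing hidden layer recovers all of them. In this setting, the bias of CD is necessary for feature extraction.

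Our results have several limits. They are asymptotic, and we report no simulations. Theorem 1.1 concerns sampled hidden states and the model's own reconstruction. It does not exclude that small ML weights point toward the components, or that the real-valued means $\bar h(v)$ are informative. Theorem 2.2 uses fixed biases and sequentially added units. It remains open whether the same recovery occurs with learned biases and simultaneous random initialization, and whether a similar separation holds for binary visible units.

## References

[1] Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14(8):1771–1800.

[2] Carreira-Perpiñán, M. A. and Hinton, G. E. (2005). On contrastive divergence learning. In *Proc. AISTATS*.

[3] Jiang, B., Wu, T.-Y., Jin, Y., and Wong, W. H. (2018). Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics*, 46(6A):3067–3098.

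[4] Glaser, P., Huang, K. H., and Gretton, A. (2024). Near-optimality of contrastive divergence algorithms. In *Proc. NeurIPS*.

[5] Karakida, R., Okada, M., and Amari, S. Analyzing feature extraction by contrastive divergence learning in RBMs. See also their article (2016), Dynamical analysis of contrastive divergence learning: Restricted Boltzmann machines with Gaussian visible units. *Neural Networks*, 79:78–87.

[6] Hinton, G. E. (2010). A practical guide to training restricted Boltzmann machines. Technical Report 2010-003, Univ. of Toronto.

[7] Kiwaki, T., Makino, T., and Aihara, K. (2013). Approximated infomax early stopping: Revisiting Gaussian RBMs on natural images. arXiv:1312.5412.

[8] Aharon, M., Elad, M., and Bruckstein, A. (2006). K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation. *IEEE Transactions on Signal Processing*, 54(11):4311–4322.

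[9] Bricken, T. et al. (2023). Towards monosemanticity: Decomposing language models with dictionary learning. *Transformer Circuits Thread*.

[10] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706.

[11] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press.

[12] Xu, Y., Krzakala, F., and Zdeborová, L. (2025). Learning with restricted Boltzmann machines: Asymptotics of AMP and GD in high dimensions. arXiv:2505.18046.

[13] Theis, L., Gerwinn, S., Sinz, F., and Bethge, M. (2011). In all likelihood, deep belief is not enough. *Journal of Machine Learning Research*, 12:3071–3096.

[14] Wang, N., Melchior, J., and Wiskott, L. (2014). Gaussian-binary restricted Boltzmann machines on modeling natural image statistics. arXiv:1401.5900.

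[15] Bengio, Y. and Delalleau, O. (2009). Justifying and generalizing contrastive divergence. *Neural Computation*, 21(6):1601–1621.

[16] Alemi, A. et al. (2018). Fixing a broken ELBO. In *Proc. ICML*.

[17] Koshevoy, G. and Mosler, K. (1998). Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 4(3):377–399.

[18] Arora, S., Ge, R., and Moitra, A. (2014). New algorithms for learning incoherent and overcomplete dictionaries. In *Proc. COLT*.

[19] Arora, S., Ge, R., Ma, T., and Moitra, A. (2015). Simple, efficient, and neural algorithms for sparse coding. In *Proc. COLT*.

[20] Chen, S., Sheen, H., Xiong, X., Wang, T., and Yang, Z. (2025). Taming polysemanticity in LLMs: Provable feature recovery via sparse autoencoders. arXiv:2506.14002.
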